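# A SHORT PROOF OF THE KIM–RYU CONVERGENCE THEOREM FOR MULTI-OBJECTIVE SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider multi-objective stochastic optimization over a compact convex set, where the sample objectives are continuously differentiable and their gradients have an integrable bound. Kim and Ryu (2011) showed, under an additional moment condition, that the expected objectives are continuously differentiable on the feasible set. They also showed that, with probability one, the sample average gradients converge uniformly and the first-order Pareto solutions of the sampled problem approach the set of true first-order Pareto solutions. We give a short, self-contained proof of all three conclusions without the additional moment condition. The sample size is treated as a variable that may equal infinity. One identity shows that the averaged gradient is jointly continuous in the sample size and the decision, and the conclusions follow from this continuity. The only probabilistic limit theorem used is the scalar strong law of large numbers.

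## 1 INTRODUCTION

Decisions in finance and engineering are often judged by several competing criteria, each of which is the mean of a simulation output. This leads to the problem

$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_q(x)),\qquad f_i(x)=E[f_i(x,\xi)], \tag{1}$$

where $X\subset\mathbb R^p$ is nonempty and $\xi$ is a random vector with values in $\Xi$. Throughout, the sample objectives $f_i:\mathbb R^p\times\Xi\to\mathbb R$ are measurable in their second argument, and their expectations are finite on $X$.

**Definition 1** A point $x\in X$ is *Pareto optimal* if no $y\in X$ has $F(y)\le F(x)$ componentwise and $F(y)\ne F(x)$. It is *locally Pareto optimal* if no such $y$ exists in some neighborhood of $x$.

The sample average approximation (SAA) method draws independent copies $\xi_1,\xi_2,\dots$ of $\xi$ and replaces (1) by

$$\min_{x\in X}\ \hat F_N(x)=\frac1N\sum_{l=1}^N\big(f_1(x,\xi_l),\dots,f_q(x,\xi_l)\big). \tag{2}$$

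A local algorithm for (2) can usually certify only a first-order condition. It is therefore important to know whether points satisfying that condition are close to points satisfying it for (1). The main result of Kim and Ryu (2011, Theorem 4) says that they are, for smooth problems with dominated gradients on a compact convex set.

The literature offers two main routes to such results. The first quotes a uniform law of large numbers and then makes a separate stability argument. Kim and Ryu (2011) use the uniform law in Shapiro (2003, Proposition 7) and argue by contradiction along a subsequence. Li, Wang, and Chen (2026, Theorems 12 and 13) allow closed convex sets and inexact solutions, with Lipschitz gradients among their assumptions. They combine the uniform law with a normal-cone residual and a convergent subsequence of multipliers. For a single objective, Milz and Walter (2024, Theorem 3.4) combine the uniform law with a gap function.

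The second route uses one-sided, or epigraphical, laws of large numbers. Milz (2023, Theorem 4.3) obtains consistency of stationary points for a single objective from the law of Artstein and Wets (1995). The techniques behind these laws are the closest to ours. Taking suprema over small neighborhoods goes back to Wald (1949). Korf and Wets (2001) reduce a random function to countably many scalar variables by taking infima over balls. Choirat, Hess, and Seri (2003) obtain uniform convergence from one-sided statements.

The present paper combines these devices with two standard facts from topology. A convergent sequence is a continuous function on $\{1,2,\dots,\infty\}$, and a set-valued map into a compact space is upper semicontinuous if its graph is closed (Berge 1963). None of these ingredients is new. Our contribution is their arrangement into a proof in which the uniform law and the stability of solutions are the same step, applied to two closed sets. The proof needs no finite net, oscillation estimate, residual function, or subsequence, and it assumes none of the results cited above.

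Section 2 states and proves the theorem. Section 3 discusses its hypotheses and compares the proof with earlier ones, and Section 4 concludes.

## 2 CONVERGENCE OF SAA METHOD

We begin with the usual necessary condition for local Pareto optimality.

**Definition 2** Let $X$ be convex. A point $x\in X$ is a *first-order Pareto solution* of (1) if

$$\max_{1\le i\le q}\nabla f_i(x)^T(u-x)\ge0\qquad\text{for all }u\in X. \tag{3}$$

Kim and Ryu (2011) state the condition for all directions in the tangent cone at $x$. The two forms are equivalent, because that cone is the closure of $\{t(u-x):t\ge0,\ u\in X\}$ and the maximum is continuous and positively homogeneous in the direction.

Write $S^*$ and $S_N$ for the sets of first-order Pareto solutions of (1) and (2). Put $d(x,A)=\inf_{y\in A}\|x-y\|$ and $\mathbb D(A',A)=\sup_{x\in A'}d(x,A)$.

We call $g:X\times\Xi\to\mathbb R$ *dominated* if there is a measurable $h:\Xi\to[0,\infty)$ with $E[h(\xi)]<\infty$ such that, for each $x\in X$, $|g(x,\xi)|\le h(\xi)$ with probability one (w.p.1). When $g$ is continuous in $x$, it suffices to check the bound on a countable dense subset of $X$. After removing one null set from $\Xi$, we may then assume that the bound holds everywhere.

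Let $\bar{\mathbb N}=\{1,2,\dots,\infty\}$, which is compact under the metric $|1/N-1/M|$, with $1/\infty=0$. For a measurable $v:\Xi\to\mathbb R$ with $E|v(\xi)|<\infty$, define

$$E_Nv=\frac1N\sum_{l=1}^Nv(\xi_l)\quad(N<\infty),\qquad E_\infty v=E[v(\xi)].$$

The scalar strong law of large numbers states that $E_Nv\to E_\infty v$ w.p.1. Equivalently, *$N\mapsto E_Nv$ is continuous on $\bar{\mathbb N}$ w.p.1.* The next proposition adds the variable $x$ to this statement. For compact $X$ it is a reformulation of the classical uniform law (Jennrich 1969), and in this form it has a direct proof.

**Proposition 1** Suppose that $g:X\times\Xi\to\mathbb R$ is continuous in its first argument, measurable in its second, and dominated. Then, w.p.1, the map $(N,x)\mapsto E_Ng(x,\cdot)$ is continuous on $\bar{\mathbb N}\times X$.

*Proof.* Let $B$ range over the nonempty intersections of $X$ with open balls of rational center and radius, and set $g_B(z)=\sup_{y\in B}g(y,z)$. The supremum can be taken over a countable dense subset of $B$, so $g_B$ is measurable, and $|g_B|\le h$. By the strong law, w.p.1 the countably many maps $N\mapsto E_Ng_B$ are all continuous.

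For every $N\in\bar{\mathbb N}$ and $x\in X$,

$$E_Ng(x,\cdot)=\inf_{B\ni x}E_Ng_B. \tag{4}$$

Indeed, $g_B\ge g(x,\cdot)$ when $x\in B$, and $g_B\to g(x,\cdot)$ pointwise along a sequence of such sets shrinking to $x$. This limit passes through the finite sum if $N<\infty$, and through the expectation by dominated convergence if $N=\infty$.

By (4), for every real $c$,

$$\{(N,x):E_Ng(x,\cdot)<c\}=\bigcup_B\ \{N:E_Ng_B<c\}\times B,$$

which is open. Applying this to $-g$ shows that, w.p.1, the sets $\{(N,x):E_Ng(x,\cdot)>c\}$ are all open as well. □

We can now prove Theorem 4 of Kim and Ryu (2011). Their statement also requires finite moments of order $2q-1$ for the dominating functions, which we do not need.

**Theorem 2** Suppose that

(i) $X$ is compact and convex,

(ii) for each $z\in\Xi$ and each $i$, $f_i(\cdot,z)$ is continuously differentiable on a neighborhood of $X$, and

(iii) each partial derivative $\partial f_i(x,z)/\partial x_j$ is dominated on $X$.

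Then,

(a) $F$ is continuously differentiable on $X$, with $\nabla f_i(x)=E[\nabla f_i(x,\xi)]$,

(b) w.p.1, $\nabla\hat F_N\to\nabla F$ uniformly on $X$, and

(c) w.p.1, $\mathbb D(S_N,S^*)\to0$.

At boundary points, the derivative in (a) is relative to $X$, and $\nabla f_i$ denotes the stated expectation. If (ii) and (iii) hold on a fixed open set containing $X$, then (a) holds in the ordinary sense on a neighborhood of $X$.

*Proof.* Put $G_i(N,x)=E_N\nabla f_i(x,\cdot)$. By Proposition 1, applied to each partial derivative, $G_1,\dots,G_q$ are continuous on $\bar{\mathbb N}\times X$ w.p.1. Fix a sample path on which they are.

For $x,y\in X$, the fundamental theorem of calculus and Fubini's theorem give

$$f_i(y)-f_i(x)=\int_0^1G_i\big(\infty,x+t(y-x)\big)^T(y-x)\,dt.$$

Fubini's theorem applies because $\nabla f_i(x+t(y-x),z)$ is continuous in $t$, measurable in $z$, and dominated. Since $G_i(\infty,\cdot)$ is continuous, the right side is $G_i(\infty,x)^T(y-x)+o(\|y-x\|)$. This proves (a).

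Write $S_\infty=S^*$. Each $S_N$, $N\in\bar{\mathbb N}$, is nonempty, since it contains any minimizer over $X$ of the corresponding first objective. By (3), the set

$$\Gamma=\{(N,x):x\in S_N\}=\bigcap_{u\in X}\Big\{(N,x):\max_iG_i(N,x)^T(u-x)\ge0\Big\}$$

is closed. Hence, for every $\varepsilon>0$, the two sets

$$\Big\{(N,x):\max_i\|G_i(N,x)-G_i(\infty,x)\|\ge\varepsilon\Big\},\qquad\Big\{(N,x)\in\Gamma:d(x,S^*)\ge\varepsilon\Big\} \tag{5}$$

are closed in $\bar{\mathbb N}\times X$, and so compact. Neither contains a point with $N=\infty$. The continuous function $1/N$ is therefore bounded away from zero on both, so $N$ is bounded on both. For the first set this is (b), and for the second it is (c).

For the final assertion, apply (a) to the compact convex set $\{x:d(x,X)\le\delta\}$ with small $\delta>0$. The expected objectives are finite on this set by the mean value theorem and domination. □

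## 3 DISCUSSION

### 3.1 The Hypotheses

When domination is assumed only on $X$, the derivative in (a) has to be taken relative to $X$. For example, let $p=q=1$ and $X=[-1,0]$, let $\xi$ be uniform on $[0,1]$, and set

$$f_1(x,z)=\frac{x_+^2}{x_+^2+z^2}\quad(z>0),\qquad f_1(x,0)=0,$$

where $x_+=\max\{x,0\}$. Every sample objective is continuously differentiable on $\mathbb R$ and has derivative zero on $X$. However, $F(x)=0$ for $x\le0$ and $F(x)=x\arctan(1/x)$ for $x>0$, so $F$ has no two-sided derivative at $0$. The original theorem does not specify the set on which domination is assumed, and Theorem 2 covers both readings.

Two variations need no further argument. First, independence enters only through the scalar strong law. By Birkhoff's ergodic theorem, Theorem 2 therefore also holds for a stationary ergodic sample whose terms have the law of $\xi$. Second, (c) remains true if $S_N$ is defined with $-\varepsilon_N$ on the right side of (3), where $0\le\varepsilon_N\to0$. With $\varepsilon_\infty=0$, the tolerance is continuous on $\bar{\mathbb N}$, so $\Gamma$ is still closed.

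### 3.2 Comparison with Earlier Proofs

The earlier consistency proofs discussed in Section 1 quote a law of large numbers for random functions, so a fair comparison must include the proof of that law. A short finite-net proof is written out in Schötz (2020). Table 1 lists the steps needed for a complete argument along the first route.

Table 1: Steps in a complete proof of Theorem 2.

| Step | Proof through the uniform law | Present proof |
|---|---|---|
| Sampling error | Choose a finite net, apply the strong law at its points and to an oscillation bound, and combine three error terms | Apply the strong law to $g_B$ and use (4) |
| Continuity of the expected gradient | A further consequence of dominated convergence | The case $N=\infty$ of Proposition 1 |
| Differentiation of $F$ | Interchange of derivative and expectation | Fubini's theorem, at comparable length |
| Convergence of solutions | A second compactness argument, using subsequences and either an error estimate or a residual | The same step that gives uniform convergence, namely (5) |

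Proofs along the second route also avoid the three-term estimate. They still have to establish limit inequalities along sequences $x_N\to x$, convert these to uniform convergence for (b), and pass to the limit in the optimality condition for (c). The saving here comes from the fact that (4) holds for finite and infinite $N$ alike. It exhibits the relevant level sets as unions of open rectangles, so no joint limit in $N$ and $x$ has to be estimated.

This comparison concerns Theorem 2 only. The epigraphical laws also cover discontinuous integrands, and finite nets yield finite-sample bounds under stronger assumptions (Li, Wang, and Chen 2026). Our argument gives no rate of convergence.

## 4 CONCLUSION

We proved the convergence theorem of Kim and Ryu (2011) for continuously differentiable sample objectives with integrably dominated gradients on a compact convex set. Once the true problem is regarded as the SAA problem with $N=\infty$, the scalar strong law and identity (4) make the averaged gradient a continuous function on a compact space. Differentiability of the expected objectives follows by integration. Both convergence statements hold because a compact set that avoids $N=\infty$ involves only finitely many sample sizes.
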